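# A Cube-Root Law for Inference with Sketched Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sketch-and-project steps an online Newton method must spend on each sample for its averaged iterate to be nearly statistically efficient. Existing guarantees for accelerated solvers require at least order $\nu\sqrt\kappa\log\kappa$ steps, where $\kappa$ is the condition number seen by the solver and $\nu$ equals the dimension for coordinate sketches. We show that a solver with a time-varying momentum schedule brings the limiting covariance of a well-specified model within a factor $1+\varepsilon$ of the optimum in $O(\nu(\kappa/\varepsilon)^{1/3})$ steps, for every $\varepsilon\in[\kappa^{-1/2},1]$ and without knowing $\kappa$. We prove a matching lower bound for coordinate sketches. It applies to every solver that combines sketched corrections with deterministic scalar coefficients, even if these are tuned to the Hessian. Finally, we show that the standard Nesterov tuning is far from optimal for inference: at an equal number of steps, its limiting variance can exceed that of the unaccelerated solver by a factor of order $\sqrt\kappa$.

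## 1 Introduction

We are interested in online inference for the minimizer $x^\star$ of a strongly convex problem

$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)],
$$

given a stream of independent samples $\xi_0,\xi_1,\dots$. The benchmark for this task is the covariance

$$
\Omega^\star=(B^\star)^{-1}\operatorname{cov}(\nabla F(x^\star;\xi))(B^\star)^{-1},\qquad B^\star=\nabla^2f(x^\star).
$$

Averaged stochastic gradient descent (SGD) attains it (Polyak and Juditsky, 1992), and it is locally minimax optimal (Duchi and Ruan, 2021).

Online Newton methods use curvature to reduce the sensitivity of SGD to ill-conditioning, but they solve a linear system for every sample. Na and Mahoney (2025) replaced the exact solve by $\tau$ steps of the sketch-and-project method of Gower and Richtárik (2015). The averaged iterate then satisfies $\sqrt t(\bar x_t-x^\star)\xrightarrow{d}\mathcal N(0,\Xi^\star)$ with $\Xi^\star\succeq\Omega^\star$, and Du et al. (2025) bounded the gap by $O((1-\mu)^\tau)$.

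Wang et al. (2026a) and Du et al. (2026) moved to the Nesterov-accelerated solver of Gower et al. (2018) and Dereziński et al. (2025). Du et al. (2026) call this solver `GAS` and prove

$$
\|\Xi^\star-\Omega^\star\|/\|\Omega^\star\|=O\big((1-\sqrt{\mu/\nu})^\tau\big), \tag{1}
$$

with a constant that depends on the dimension and the conditioning. Here $\mu$ and $\nu$ are the sketching parameters recalled in (5). Comparing the two bounds, they concluded that acceleration has no statistical cost. Most recently, Wang et al. (2026b) obtained $\Xi^\star=\Omega^\star$ by feeding the solver a moving average of gradients.

It is convenient to write

$$
\kappa=\frac1{\mu\nu},\qquad k=\frac\tau\nu,\qquad \Psi=\frac{\kappa}{k(1+k)^2}.
$$

For coordinate sketches and a Hessian $B$ with unit diagonal, $\kappa=1/\lambda_{\min}(B)$, and $k=\tau/d$ counts passes over the coordinates.

The three analyses of accelerated solvers share a **common restriction**. They assume $\tau(1-\sqrt{\mu/\nu})^{\tau-2}\le1/4$ or more, which forces $k\gtrsim\sqrt\kappa\log\kappa$ for large $\kappa$. This is the budget for solving the Newton system accurately. However, iterate averaging cancels any deterministic preconditioner, so $\Xi^\star$ depends only on how much the solver fluctuates relative to its mean. We therefore ask: *which solver gives the smallest limiting covariance in $\tau$ steps, and how large must $\tau$ be?*

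• **Our contributions.** We answer this question for the method of Du et al. (2026), in which each solve receives one stochastic gradient. Let $\mathcal E$ denote the largest relative excess variance, defined in (8).

**(a) An upper bound.** Running `GAS` with time-varying parameters gives $\mathcal E\lesssim\Psi+1/(1+k)$ for every sketching distribution and every $\tau\geq1$ (Theorem 4.1). Near-efficiency thus sets in at $k\asymp\kappa^{1/3}$.

**(b) A matching lower bound.** No choice of momentum, step sizes, memory or output averaging achieves a smaller order (Theorem 4.2). Together with restarts, this determines the minimax value of $\mathcal E$ as $\Psi\exp(-\Theta(k/\sqrt\kappa))$, up to universal constant factors.

**(c) The cost of the standard tuning.** On an equi-correlated design, `GAS` with its usual parameters has $\mathcal E\gtrsim\kappa/k$ for all $k\le\sqrt\kappa$. It can be worse than the unaccelerated solver by an unbounded factor (Theorem 4.4).

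• **Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_C^2=x^\top Cx$, and $\preceq$ for the Loewner order. For a random matrix $A$, we let $\operatorname{Cov}(A)=\mathbb E[(A-\mathbb EA)(A-\mathbb EA)^\top]$. The divided difference of a polynomial $p$ is $p[x_1,\dots,x_r]$, with repeated nodes allowed. Constants $c,C>0$, and those hidden in $O(\cdot)$ and $\lesssim$, are universal except in the bounds quoted above and in Appendix B.

## 2 Online Newton with Linear Sketch-and-Project Solvers

Let $g_t=\nabla F(x_t;\xi_t)$ and $B_t=\frac1t\sum_{i<t}\nabla^2F(x_i;\xi_i)$. The outer iteration is

$$
x_{t+1}=x_t+\varphi_t\cdot\texttt{Solver}(B_t,g_t),\qquad \varphi_t=C_\varphi(t+1)^{-\varphi},\quad \varphi\in(1/2,1), \tag{2}
$$

and $\bar x_t=\frac1t\sum_{i<t}x_i$. Given $(B,g)$, the solver approximates $\Delta=-B^{-1}g$ using fresh i.i.d. sketches $S_1,\dots,S_\tau\sim S$. We use the Hessian projection metric recommended by Du et al. (2026). The correction computed at a point $y_j$ is then

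$$
\omega_j=S_j(S_j^\top BS_j)^\dagger S_j^\top(By_j+g). \tag{3}
$$

**Definition 2.1.** A *$\tau$-step linear solver* queries $y_j=\sum_{i<j}a_{ji}\omega_i$ for $j=1,\dots,\tau$ and returns $z=\sum_jb_j\omega_j$, where $a_{ji}$ and $b_j$ are deterministic real numbers.

This class contains the unaccelerated solver, `GAS`, heavy-ball momentum, arbitrary step size schedules, mini-batching, tail averaging and scheduled restarts.

Let $P_j=B^{1/2}S_j(S_j^\top BS_j)^\dagger S_j^\top B^{1/2}$. These are i.i.d. copies of an orthogonal projection $P$, whose mean we denote by $Z$. Since $B^{1/2}\omega_j=P_jB^{1/2}(y_j-\Delta)$, induction gives

$$
B^{1/2}z=AB^{1/2}\Delta,\qquad A=\sum_{\emptyset\ne J\subseteq\{1,\dots,\tau\}}c_JP_J, \tag{4}
$$

where the $c_J$ are scalars and $P_J$ is the product of $P_j$, $j\in J$, with later steps on the left. Hence $\mathbb EA=q(Z)$ for the polynomial $q(\lambda)=\sum_Jc_J\lambda^{|J|}$.

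• **Parameter setup.** We fix $\mu>0$ and $\nu\in[1,1/\mu]$ such that

$$
Z\succeq\mu I,\qquad \mathbb E[PZ^{-1}P]\preceq\nu Z. \tag{5}
$$

By *coordinate sketches* we mean $S\sim\mathrm{Unif}\{e_1,\dots,e_d\}$. If $B$ has unit diagonal, then $P=B^{1/2}e_ie_i^\top B^{1/2}$ for a uniform $i$, so $Z=B/d$ and $PZ^{-1}P=dP$. The best constants in (5) are then $\mu=\lambda_{\min}(B)/d$ and $\nu=d$.

> **Algorithm 1: Sketch-and-project with a momentum schedule**
>
> Set $z_0=v_0=0$. For $j=1,\dots,\tau$:
> 1. Set $y_j=\alpha_jv_{j-1}+(1-\alpha_j)z_{j-1}$ and compute $\omega_j$ from (3).
> 2. Set $z_j=y_j-\omega_j$ and $v_j=\beta_jv_{j-1}+(1-\beta_j)y_j-\gamma_j\omega_j$.
>
> Return $z_\tau$.

The unaccelerated solver has $\alpha_j=0$. With $\rho=\sqrt{\mu/\nu}$, the `GAS` solver has $(\alpha_j,\beta_j,\gamma_j)=(\rho/(1+\rho),\,1-\rho,\,\sqrt\kappa)$. We use instead

$$
\alpha_j=\frac1{\nu+j},\qquad\beta_j=1,\qquad\gamma_j=1+\frac j\nu. \tag{6}
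$$

The cost per step is unchanged. Since $\mu$ does not appear, there is nothing to tune for coordinate sketches.

**Remark 2.2 (Comparison to prior works).** Up to constants and an index shift, (6) is the schedule that Varre and Flammarion (2022) designed for least-squares SGD. Like them, we analyze it through the time rescaling of Flammarion and Bach (2015). Those works bound the error in objective value. Our task is to bound the covariance of the solver relative to its mean, including in directions where almost no progress has been made.

## 3 Assumptions and Inference Guarantees

We first check that the covariance formula of Du et al. (2026) remains valid for the small values of $\tau$ that concern us.

**Assumption 3.1.** Each $F(\cdot;\xi)$ is twice continuously differentiable, with Hessian in $\mathcal B=\{B:\gamma_HI\preceq B\preceq\Upsilon_HI\}$ for some $\gamma_H>0$. The initial values $x_0$ and $B_0\in\mathcal B$ are deterministic. The map $\nabla^2f$ is Lipschitz, sampled gradients and Hessians are unbiased, and $\mathbb E\|\nabla F(x^\star;\xi)\|^2<\infty$. The sketches are independent of the data, and $\mathbb E[SS^\dagger]\succ0$.

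**Proposition 3.2 (Normality and random scaling).** *Under Assumption 3.1, run (2) with a fixed linear solver for which $q>0$ on $(0,1]$. Evaluate $A$ and $Z$ at $B=B^\star$. Then $\sqrt t(\bar x_t-x^\star)\xrightarrow{d}\mathcal N(0,\Xi^\star)$, where*

$$
B^{1/2}\Xi^\star B^{1/2}=q(Z)^{-1}\,\mathbb E\big[AB^{1/2}\Omega^\star B^{1/2}A^\top\big]\,q(Z)^{-1}. \tag{7}
$$

*If $\Omega^\star\succ0$, $w\neq0$ and $V_t=t^{-2}\sum_{i\le t}i^2(\bar x_i-\bar x_t)(\bar x_i-\bar x_t)^\top$, then*

$$
\frac{\sqrt t\,w^\top(\bar x_t-x^\star)}{\sqrt{w^\top V_tw}}\xrightarrow{d}\frac{W(1)}{\big(\int_0^1(W(r)-rW(1))^2dr\big)^{1/2}}
$$

*for a standard Brownian motion $W$.*

This is a supporting result, proved along the lines of Polyak and Juditsky (1992) and Lee et al. (2022). It motivates the definitions

$$
\mathcal X=q(Z)^{-1}\operatorname{Cov}(A)\,q(Z)^{-1},\qquad\mathcal E=\|\mathcal X\|, \tag{8}
$$

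with $\mathcal E=\infty$ if $q(Z)$ is singular. By (7),

$$
0\preceq\Xi^\star-\Omega^\star\preceq\mathcal E\,\|B^{1/2}\Omega^\star B^{1/2}\|\,B^{-1}.
$$

We call the model *well specified* if $\operatorname{cov}(\nabla F(x^\star;\xi))$ is a positive multiple of $B^\star$, as in maximum likelihood. In that case,

$$
1+\mathcal E=\max_{w\ne0}\frac{w^\top\Xi^\star w}{w^\top\Omega^\star w}.
$$

Every $B\succ0$ arises from such a model with $B_t\equiv B$: take $F(x;\xi)=\frac12x^\top Bx-\xi^\top x$, $\xi\sim\mathcal N(0,B)$ and $B_0=B$. We can therefore state all results in terms of $B$.

## 4 The Optimal Computational-Statistical Trade-off

### 4.1 The cube-root law

**Theorem 4.1 (Upper bound).** *Suppose (5) holds, and let $\tau\ge1$.*

**(a)** *Algorithm 1 with schedule (6) has $q>0$ on $(0,1]$, and*

$$
\mathcal X\preceq\frac{368}{\tau(1+k)^2}Z^{-1}+\frac{46}{1+k}I.\qquad\text{In particular,}\qquad \mathcal E\le368\,\Psi+\frac{46}{1+k}.
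$$

**(b)** *Let $\tau_0=\lceil9\nu\sqrt\kappa\rceil$. If $\tau<\tau_0$, use a single run. Otherwise split the $\tau$ steps into $\lfloor\tau/\tau_0\rfloor$ runs of length at least $\tau_0$, each started with $z_0=v_0$ equal to the previous output. Then $q>0$ on $(0,1]$ and $\mathcal E\le C\,\Psi\,e^{-k/(20\sqrt\kappa)}$.*

The constants do not depend on the dimension. The proof uses only that the $P_j$ are i.i.d. orthogonal projections, so these bounds on $\mathcal X$ hold for any projection metric.

The next theorem shows that the order $\Psi$ cannot be improved. Let $w_0=\mathbf 1/\sqrt d$. This direction corresponds to the average of the coordinates of $x^\star$, which is the inference target in the experiments of Du et al. (2026).

**Theorem 4.2 (Lower bound).** *Consider coordinate sketches with $\kappa\ge4$, $k=\tau/d$ and $d\ge1000(1+k)$. There is a symmetric circulant matrix $B$ with unit diagonal, $\lambda_{\min}(B)=1/\kappa$ and $\lambda_{\max}(B)\le2$ on which every $\tau$-step linear solver with invertible $q(Z)$ satisfies*

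$$
\mathcal E\ \ge\ w_0^\top\mathcal Xw_0\ \ge\ c\,\Psi\,e^{-600k/\sqrt\kappa}.
$$

The matrix is chosen before the solver, so the coefficients may depend on $B$ in any way. They need not be bounded. The condition on $d$ allows $\tau$ up to order $d^2$, where $\tau$ coordinate steps cost as much as an exact solve.

Classical polynomial lower bounds show that an iterate is far from the solution (Nemirovski and Yudin, 1983; Arjevani and Shamir, 2016). That would not suffice here, since an inaccurate direction can still be efficient. We instead bound each level of the Hoeffding (1948) decomposition of $A$ from below by divided differences of $q$. The high levels force $q$ to act like a polynomial of degree $O(k)$, although its degree may be $kd$.

**Corollary 4.3 (Cube-root law).** *Let $\kappa\ge4$, $\varepsilon\in[\kappa^{-1/2},1]$ and $d\ge2000(\kappa/\varepsilon)^{1/3}$. For coordinate sketches, let $\tau^\star$ be the least $\tau$ such that every unit-diagonal $B\succeq I/\kappa$ admits a $\tau$-step linear solver with $\mathcal E\le\varepsilon$. Then*

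$$
c\,d\,(\kappa/\varepsilon)^{1/3}\le\tau^\star\le\big\lceil92\,d\,(\kappa/\varepsilon)^{1/3}\big\rceil,
$$

*and schedule (6) attains the upper bound.*

### 4.2 Comparison with existing solvers

**Theorem 4.4 (`GAS` vs. no acceleration).** *There are universal constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$ and $d\ge\sqrt\kappa$. Let $B$ have unit diagonal and all other entries equal to $-(1-1/\kappa)/(d-1)$, and use coordinate sketches. Then both solvers below have $q>0$ on $(0,1]$, and for every $\tau\ge1$:*

**(a)** *`GAS`, tuned with the exact $(\mu,\nu)$, satisfies $w_0^\top\mathcal Xw_0\ge\dfrac{\kappa}{13k}\,e^{-Ck/\sqrt\kappa}$.*

**(b)** *The unaccelerated solver satisfies $w_0^\top\mathcal Xw_0\le\dfrac{(\kappa+k)^2}{\kappa k^2}$.*

• **Comparison at an equal budget.** Take $\tau=\lceil d\sqrt\kappa\rceil$ in a well-specified model with this Hessian. The limiting variance of $w_0^\top\bar x_t$, divided by the optimal one, is as follows.

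| Solver | Variance ratio |
|---|---|
| `GAS` | at least $c\sqrt\kappa$ |
| Unaccelerated | at most $5$ |
| Schedule (6) | $1+O(\kappa^{-1/2})$ |

Part (a) also shows that `GAS` needs $k\gtrsim\sqrt\kappa\log\kappa$ to reach $\mathcal E\le1$. Hence the gain in Corollary 4.3 cannot come from a sharper analysis of `GAS`. None of this contradicts (1), which concerns larger $\tau$.

• **Where the exponents come from.** The following intuition is not used in the proofs. In a slowly converging direction, the solver acts as a weighted Monte Carlo average. If the squared residual at step $j$ has size $r_j$, the best weights give an excess variance of about $1/(\mu\sum_jr_j^{-1})$. The standard tuning keeps $r_j\asymp1$ for the first $\sqrt\kappa$ passes, which gives $\kappa/k$. Schedule (6) achieves $r_j\lesssim(1+j/\nu)^{-2}$, which gives $\kappa/k^3$.

## 5 Conclusion

We determined the best worst-case limiting covariance that a linear sketch-and-project solver can deliver in averaged online Newton. Near-efficiency takes order $\kappa^{1/3}$ passes per sample, and it is reached by changing only the momentum schedule of the existing solver.

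The results concern the limit $t\to\infty$, and we have not optimized the constants. The lower bound is specific to i.i.d. sketches, coefficients that do not depend on the realized sketches, and one gradient per solve. In particular, it does not apply to SGD or to the gradient averaging of Wang et al. (2026b).

## References

- Y. Arjevani and O. Shamir (2016). Dimension-free iteration complexity of finite sum optimization problems. arXiv:1606.09333.
- K. L. Chung (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25.
- M. Dereziński, D. LeJeune, D. Needell and E. Rebrova (2025). Fine-grained analysis and faster algorithms for iteratively solving linear systems. *JMLR* 26.
- X. Du, W. Zhu, W. B. Wu and S. Na (2025). Online statistical inference of constrained stochastic optimization via random scaling. arXiv:2505.18327.
- X. Du, E. Rebrova, M. Dereziński and S. Na (2026). Inference for Newton methods with accelerated sketch-and-project via random scaling. arXiv:2609.12421.
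- J. Duchi and F. Ruan (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49.
- N. Flammarion and F. Bach (2015). From averaging to acceleration, there is only a step-size. arXiv:1504.01577.
- R. Gower and P. Richtárik (2015). Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36.
- R. Gower, F. Hanzely, P. Richtárik and S. Stich (2018). Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. *NeurIPS*.
- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- S. Lee, Y. Liao, M. H. Seo and Y. Shin (2022). Fast and robust online inference with stochastic gradient descent via random scaling. *AAAI*.
- S. Na and M. Mahoney (2025). Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. *JMLR* 26.
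- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- B. Polyak and A. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- A. Varre and N. Flammarion (2022). Accelerated SGD for non-strongly-convex least squares. arXiv:2203.01744.
- H. Wang, X. Du and S. Na (2026a). Inference of online Newton methods with Nesterov's accelerated sketching. arXiv:2604.23436.
- H. Wang, J. Ye and S. Na (2026b). A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671.

# Appendix

## A Preparation Lemmas

All three solvers of Section 4.2 reduce to the matrix recursion

$$
Y_j=X_{j-1}+M_{j-1},\qquad X_j=Y_j-P_jY_j,\qquad M_j=\theta M_{j-1}-\sigma P_jY_j. \tag{9}
$$

In the list below, a matrix *represents* a vector $u$ if it maps $B^{1/2}\Delta$ to $B^{1/2}u$. Each case follows by substitution in Algorithm 1.

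- **Schedule (6).** Let $\theta=1$ and $\sigma=1/\nu$. Let $X_j,Y_j,M_j$ represent $(1+\sigma j)(\Delta-z_j)$, $(1+\sigma j)(\Delta-y_j)$ and $\sigma(\Delta-v_j)$. Then $(X_0,M_0)=(I,\sigma I)$ and $I-A=X_\tau/(1+k)$.
- **`GAS`.** Let $\theta=\frac{1-\rho}{1+\rho}$ and $\sigma=\frac{1/\nu-\rho}{1+\rho}$. Let $X_j,Y_j,M_j$ represent $\Delta-z_j$, $\Delta-y_j$ and $\frac{\rho}{1+\rho}(z_j-v_j)$. Then $(X_0,M_0)=(I,0)$ and $I-A=X_\tau$.
- **Unaccelerated solver.** This is the previous case with $\sigma=0$ and $M_j\equiv0$.

The mean dynamics are described by

$$
T(\lambda)=\begin{pmatrix}1-\lambda&1-\lambda\\-\sigma\lambda&\theta-\sigma\lambda\end{pmatrix},\qquad \psi=\begin{pmatrix}1\\\sigma\end{pmatrix},\qquad G_n(\lambda)=e_1^\top T^ne_1,\qquad H_n(\lambda)=e_1^\top T^n\psi .
$$

Since $Te_1=e_1-\lambda\psi$, we have

$$
1-G_n(\lambda)=\lambda\sum_{i=0}^{n-1}H_i(\lambda). \tag{10}
$$

**Lemma A.1.** *Let $N_j=\mathbb E[(P_j-Z)Y_jY_j^\top(P_j-Z)]$. Then*

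$$
\operatorname{Cov}(X_\tau)=\sum_{j=1}^\tau H_{\tau-j}(Z)\,N_j\,H_{\tau-j}(Z).
$$

*Proof.* Writing $P_j=Z+(P_j-Z)$ in (9) and unrolling gives

$$
X_\tau-\mathbb EX_\tau=-\sum_{j=1}^\tau H_{\tau-j}(Z)(P_j-Z)Y_j .
$$

The summands are martingale differences, because $Y_j$ depends only on $P_1,\dots,P_{j-1}$. ∎

**Lemma A.2.** *Let $0<\sigma\le\theta\le1$, $\lambda\in(0,1]$ and $\mathcal V(x,m)=x^2+m^2/(\theta\sigma\lambda)$. If $T(\lambda)$ maps $(x,m)$ to $(x',m')$, then*

$$
\mathcal V(x',m')\le\mathcal V(x,m)-\lambda(2-\lambda-\sigma/\theta)(x+m)^2 .
$$

*Hence $|G_n|\le1$, and the inequality is strict for $n\ge1$ if $\sigma<\theta$.*

*Proof.* With $y=x+m$, we have $x'=(1-\lambda)y$ and $m'=\theta m-\sigma\lambda y$. Expanding gives

$$
\mathcal V(x',m')=x^2-m^2+\frac{\theta m^2}{\sigma\lambda}-\lambda(2-\lambda-\sigma/\theta)y^2 .
$$

The inequality follows from $\theta\le1$, and the last claim follows from $\mathcal V(1,0)=1$. ∎

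## B Proofs in Section 3

We prove Proposition 3.2. Here, constants may depend on the problem and the solver.

• **The solver as a preconditioner.** The solver returns $-\Gamma_t(B_t)g_t$, where $\Gamma_t(B)=B^{-1/2}AB^{-1/2}$ is formed from the sketches of iteration $t$. Let $U$ be an orthonormal basis of the range of $S$. Then $P=B^{1/2}U(U^\top BU)^{-1}U^\top B^{1/2}$, so $\Gamma_t$ is bounded and Lipschitz on $\mathcal B$, uniformly in the sketches. Moreover, $Z\succeq\Upsilon_H^{-1}B^{1/2}\mathbb E[SS^\dagger]B^{1/2}\succ0$. By compactness, the symmetric matrix

$$
\bar\Gamma(B):=\mathbb E\Gamma_t(B)=B^{-1/2}q(Z)B^{-1/2}
$$

satisfies $\bar\Gamma(B)\succeq cI$ on $\mathcal B$.

• **Convergence rates.** Put $\tilde x_t=x_t-x^\star$ and $a_t=\mathbb E[f(x_t)-f(x^\star)]$. We have $\mathbb E\|g_t\|^2\lesssim1+\mathbb E\|\tilde x_t\|^2$, so smoothness and strong convexity give

$$
a_{t+1}\le(1-c\varphi_t+C\varphi_t^2)a_t+C\varphi_t^2 .
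$$

Any nonnegative sequence with this property is $O(\varphi_t)$ (Chung, 1954). Thus $\mathbb E\|\tilde x_t\|^2\lesssim\varphi_t$. Splitting $B_t-B^\star$ into a martingale average and a Lipschitz term gives

$$
\mathbb E\|B_t-B^\star\|^2\lesssim \frac1t+\Big(\frac1t\sum_{i<t}\sqrt{\varphi_i}\Big)^2\lesssim\varphi_t .
$$

• **Linearization.** Let $L^\star=\bar\Gamma(B^\star)B^\star$, and define $\zeta_t'$ by

$$
\Gamma_t(B_t)g_t=L^\star\tilde x_t+\zeta_t+\zeta_t'+\delta_t,
$$

where $\zeta_t=\Gamma_t(B^\star)\nabla F(x^\star;\xi_t)$ and $\delta_t=\bar\Gamma(B_t)\nabla f(x_t)-L^\star\tilde x_t$. The $\zeta_t$ are i.i.d. and centered. The term $\zeta_t'$ is $\Gamma_t(B_t)g_t-\zeta_t$ minus its conditional mean, so it is a martingale difference with $\mathbb E\|\zeta_t'\|^2\lesssim\varphi_t$. Also, $\|\delta_t\|\lesssim\|B_t-B^\star\|\|\tilde x_t\|+\|\tilde x_t\|^2$, so $\mathbb E\|\delta_t\|\lesssim\varphi_t$.

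Dividing (2) by $\varphi_t$ and summing by parts gives $L^\star\sum_{i<n}\tilde x_i=-\sum_{i<n}\zeta_i+r_n+r_n'$, where

$$
r_n=-\frac{\tilde x_n}{\varphi_{n-1}}-\sum_{i<n}\zeta_i',\qquad r_n'=\frac{\tilde x_0}{\varphi_0}+\sum_{i=1}^{n-1}\Big(\frac1{\varphi_i}-\frac1{\varphi_{i-1}}\Big)\tilde x_i-\sum_{i<n}\delta_i .
$$

The rates above imply

$$
\max_{n\le t}\mathbb E\|r_n\|^2\lesssim t^\varphi+t^{1-\varphi}=o(t),\qquad \mathbb E\max_{n\le t}\|r_n'\|\lesssim t^{\varphi/2}+t^{1-\varphi}=o(\sqrt t).
$$

The central limit theorem for $\zeta_i$ now gives normality with covariance $(L^\star)^{-1}\operatorname{cov}(\zeta_0)(L^\star)^{-\top}$, which is (7).

• **Random scaling.** Let $s_n=t^{-1/2}\sum_{i<n}w^\top\tilde x_i$. The statistic equals $s_t/\{t^{-1}\sum_{n\le t}(s_n-\frac nts_t)^2\}^{1/2}$. Since $t^{-2}\sum_{n\le t}\|r_n+r_n'\|^2\to0$ in probability, dropping the remainders changes the numerator and the denominator by $o_p(1)$. Donsker's theorem and the continuous mapping theorem finish the proof, because $w^\top\Xi^\star w\ge w^\top\Omega^\star w>0$. ∎

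## C Proofs in Section 4

The three lemmas stated in this appendix are proved in Appendix D.

### C.1 Proof of Theorem 4.1

Here $\theta=1$, $\sigma=1/\nu$, $k=\sigma\tau$ and $q(\lambda)=1-H_\tau(\lambda)/(1+k)$.

**Lemma C.1.** *For schedule (6), $N_j\preceq\frac94Z$ for every $j\geq1$.*

**Lemma C.2.** *For schedule (6), let $\lambda\in(0,1]$ and $s=\lambda\tau(1+k)$. Then:*

1. *$H_n(\lambda)^2\le1+\sigma/\lambda$ for all $n\geq0$;*
2. *$\lambda\sum_{n<\tau}H_n(\lambda)^2\le(1+k)\min\{s,1\}$;*
3. *$0<q(\lambda)<2$ and $1/q(\lambda)\le\frac92(1+2/s)$.*

• **Proof of (a).** Lemmas A.1 and C.1 give

$$
\operatorname{Cov}(A)\preceq\frac9{4(1+k)^2}\,Z\sum_{n<\tau}H_n(Z)^2. \tag{11}
$$

Therefore $\mathcal X$ is bounded by a function of $Z$. By Lemma C.2, the value of this function at an eigenvalue $\lambda$ is at most

$$
\frac{9\min\{s,1\}}{4(1+k)}\cdot\frac{81}4\Big(1+\frac2s\Big)^2\le\frac{46}{1+k}\Big(1+\frac8s\Big).
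$$

This is the claimed bound on $\mathcal X$. The bound on $\mathcal E$ follows from $\mu\tau=k/\kappa$.

• **Proof of (b).** By Lemma C.2(3), $1-q$ is a product of factors in $(-1,1)$, so $q>0$. Let $x=k/\sqrt\kappa$, and note that $\tau_0\le10\nu\sqrt\kappa$. If $\tau<\tau_0$, then $x\le10$ and $1/(1+k)\le110\Psi$, so (a) suffices.

Otherwise, $I-A=K_n\cdots K_1$ with independent factors, one per run, and $n\ge x/10-1$. By Lemma C.2 and (11),

$$
\|\mathbb EK_i\|^2\le\frac{1+\kappa}{81\kappa}\le\frac1{40},\qquad\|\operatorname{Cov}(K_i)\|\le\frac1{4\sqrt\kappa},\qquad\mathbb E[K_iK_i^\top]\preceq\frac13I .
$$

Let $c_i=\|\operatorname{Cov}(K_i\cdots K_1)\|$, with $c_0=0$. Conditioning on the first $i-1$ runs gives

$$
c_i\le\frac{3^{1-i}}{4\sqrt\kappa}+\frac{c_{i-1}}{40},
$$

so $c_n\le3^{-n}/\sqrt\kappa$ by induction. Since $k\geq1$, we have $\Psi\ge1/(4x^3\sqrt\kappa)$. Hence

$$
\mathcal E\le(1-40^{-1/2})^{-2}c_n\le6e^{-x/10}/\sqrt\kappa\le24x^3e^{-x/10}\Psi\le Ce^{-x/20}\Psi .\qquad∎
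$$

### C.2 Proof of Theorem 4.2

We index the eigenvalues of a circulant matrix by Fourier frequencies $a\in\mathbb Z_d$, so that $\lambda_0$ belongs to $w_0$. An *$r$-path* is a sequence $(a_1,\dots,a_r)$ in $\mathbb Z_d$ with $a_i\ne a_{i-1}$ for all $i$, where $a_0=0$.

**Lemma C.3.** *Let $B\succ0$ be circulant with unit diagonal, and use coordinate sketches. For every $\tau$-step linear solver with invertible $q(Z)$, there is a real polynomial $R$ with $R(0)=1$ such that $w_0^\top\mathcal Xw_0\ge\lambda_0^{-1}\sum_{r\ge1}Q_r$, where*

$$
Q_r=\frac{r!}{\tau^r}\sum_{r\text{-paths}}\big(\lambda_{a_1}\cdots\lambda_{a_{r-1}}R[\lambda_{a_1},\dots,\lambda_{a_r}]\big)^2\lambda_{a_r}.
$$

We now choose a spectrum for which $\sum_rQ_r$ is large for every such $R$.

• **Construction of $B$.** Let $N=\lceil120k\rceil+1$ and $h=\max\{\kappa^{-1/2},1/N\}\le1/2$. Let $x_1<\dots<x_N$ be the extremal points of the Chebyshev polynomial of degree $N-1$ on $[h^2,1]$. Let $\ell_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these nodes.

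The $\ell_i$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. So $\Lambda:=\sum_i|\ell_i|$ is the modulus of that polynomial at $0$, and

$$
1\le\Lambda^2\le\Big(\frac{1+h}{1-h}\Big)^{2(N-1)}\le e^{5Nh}\le e^{10+600k/\sqrt\kappa}. \tag{12}
$$

Let $m_i$ be the least even integer not below $\frac d8\max\{|\ell_i|/\Lambda,\,1/N\}$. Since $d\ge8N+4$, we have $\sum_im_i\le d/4+2N\le d/2-1$.

Set $\lambda_0=1/\kappa$, and assign the eigenvalue $x_i$ to $m_i$ nonzero frequencies, taken in pairs $\{a,-a\}$. At least $d/2$ frequencies remain. Give them the common eigenvalue $L$ that makes the trace equal to $d$, so that $1<L\le2$. The resulting circulant matrix is real and symmetric, and it has all the stated properties.

• **Interpolation at zero.** Put $x_r=L$ for $r>N$, and let $\delta_r=x_1\cdots x_{r-1}R[x_1,\dots,x_r]$. The Newton series of $R$ is finite, and its first $N$ terms form the interpolant at $x_1,\dots,x_N$. Evaluating the series at $0$ gives

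$$
1=\sum_{i=1}^N\ell_iR(x_i)+\sum_{r>N}(-1)^{r-1}\delta_r. \tag{13}
$$

• **The first level controls the interpolant.** Using $\tau=kd$, $x_i\ge h^2$ and the Cauchy–Schwarz inequality,

$$
Q_1\ge\frac1\tau\sum_im_ix_iR(x_i)^2\ge\frac{h^2}{8k\Lambda}\sum_i|\ell_i|R(x_i)^2\ge\frac{h^2}{8k\Lambda^2}\Big(\sum_i\ell_iR(x_i)\Big)^2 .
$$

• **The high levels control the remainder.** Fix $r>N$. Keep only the paths whose first $N$ eigenvalues are a permutation of $x_1,\dots,x_N$ and whose remaining eigenvalues equal $L$. Their number is at least

$$
N!\Big(\frac d{8N}\Big)^N\Big(\frac d2-1\Big)^{r-N}\ge\Big(\frac d{8e}\Big)^r .
$$

Divided differences are symmetric, so each such path contributes $L\delta_r^2\ge\delta_r^2$. Since $r!\ge(r/e)^r$ and $8e^2<60$,

$$
Q_r\ge\Big(\frac r{60k}\Big)^r\delta_r^2 .
$$

Every $r>N$ satisfies $r\ge\max\{3,120k\}$. Hence $\sum_{r>N}(60k/r)^r\le20k\sum_{r\ge3}2^{1-r}=10k$.

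• **Conclusion.** Applying the Cauchy–Schwarz inequality to (13) yields

$$
1\le\Big(\frac{8k\Lambda^2}{h^2}+10k\Big)\sum_rQ_r\le\frac{11k\Lambda^2}{h^2}\sum_rQ_r .
$$

By Lemma C.3, $w_0^\top\mathcal Xw_0\ge\kappa h^2/(11k\Lambda^2)$. The theorem follows from (12) and $h\ge1/N\ge1/(120(1+k))$. ∎

### C.3 Proof of Corollary 4.3

Let $y=(\kappa/\varepsilon)^{1/3}$. The range of $\varepsilon$ gives $1\le1/\varepsilon\le y\le\sqrt\kappa$. If $k\ge92y$, both terms in Theorem 4.1(a) are at most $\varepsilon/2$.

If $k\le c'y$ with $c'\le1$, then $d\ge1000(1+k)$, $k\le\sqrt\kappa$ and $\Psi\ge\varepsilon/(4c')$. For a small enough universal $c'$, Theorem 4.2 gives a matrix on which every linear solver has $\mathcal E>\varepsilon$. ∎

### C.4 Proof of Theorem 4.4

For `GAS`, $q=1-G_\tau>0$ by Lemma A.2. For the unaccelerated solver, $q(\lambda)=1-(1-\lambda)^\tau>0$.

The matrix $Z=B/d$ has eigenvalue $\mu=1/(\kappa d)$ on $w_0$ and eigenvalue $\lambda=(1-\mu)/(d-1)$ on $w_0^\perp$. The law of $P$ is invariant under conjugation by permutation matrices. Therefore $C_j:=\mathbb E[Y_jY_j^\top]$ has the form $\eta_j'w_0w_0^\top+\eta_j(I-w_0w_0^\top)$ with $\eta_j,\eta_j'\geq0$.

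By the same symmetry, $e_i^\top B^{1/2}C_jB^{1/2}e_i=\operatorname{Tr}(ZC_j)=\mu\eta_j'+(1-\mu)\eta_j$ for every $i$. Thus $N_j=\operatorname{Tr}(ZC_j)Z-ZC_jZ$. For a unit vector $u\perp w_0$, this gives

$$
w_0^\top N_jw_0=\mu(1-\mu)\eta_j,\qquad u^\top N_ju\ge\lambda(1-\mu-\lambda)\eta_j . \tag{14}
$$

By Lemma A.1, both solvers satisfy

$$
w_0^\top\mathcal Xw_0=\frac{\mu(1-\mu)}{q(\mu)^2}\sum_{j=1}^\tau H_{\tau-j}(\mu)^2\eta_j . \tag{15}
$$

• **Proof of (a).** We show that $\eta_j$ hardly decays, even though $B$ is perfectly conditioned on $w_0^\perp$.

Let $\Sigma_j$ be the expected $2\times2$ Gram matrix of $X_j^\top u$ and $d\,M_j^\top u$. Put $D=\operatorname{diag}(1,d)$, $\hat T=DT(\lambda)D^{-1}$, $\hat\psi=D\psi$ and $l=(1,1/d)^\top$. Then $\Sigma_0=e_1e_1^\top$ and $\eta_{j+1}=l^\top\Sigma_jl$. By (9) and (14), $\Sigma_j\succeq\mathcal L(\Sigma_{j-1})$, where

$$
\mathcal L(\Sigma)=\hat T\Sigma\hat T^\top+\lambda(1-\mu-\lambda)(l^\top\Sigma l)\,\hat\psi\hat\psi^\top .
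$$

The map $\mathcal L$ preserves the Loewner order, so $\eta_{j+1}\ge l^\top\mathcal L^j(\Sigma_0)\,l$.

Let $\delta=\kappa^{-1/2}\ge1/d$. Then $\rho=\delta/d$ and $\theta=1+O(\delta/d)$, while $d\lambda$ and $d\sigma$ are both $1+O(\delta)$. In the coordinates $(\Sigma_{11},\Sigma_{12},\Sigma_{22})$, we obtain

$$
\mathcal L=I+\frac{\mathcal L_0+O(\delta)}d,\qquad\mathcal L_0=\begin{pmatrix}-1&2&0\\0&-1&1\\1&-2&0\end{pmatrix}.
$$

A direct computation gives

$$
e_1^\top(sI-\mathcal L_0)^{-1}e_1=\frac{s^2+s+2}{s(s^2+2s+3)} .
$$

So $\mathcal L_0$ has the simple eigenvalues $0$ and $-1\pm i\sqrt2$. The residue at $0$ is $2/3$, and the other two residues have modulus $1/(2\sqrt3)$.

Simple eigenvalues and their spectral projections depend smoothly on the matrix. For small $\delta$, it follows that

$$
l^\top\mathcal L^j(\Sigma_0)\,l=R_0(1+s_0/d)^j+2\operatorname{Re}\big[R_1(1+s_1/d)^j\big],
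$$

where $s_0=O(\delta)$ and $R_0=2/3+O(\delta)$ are real, $s_1=-1+i\sqrt2+O(\delta)$, and $2|R_1|=1/\sqrt3+O(\delta)$.

For $\kappa_0$ large enough, $|1+s_1/d|\le1+s_0/d$. Since $2/3-1/\sqrt3>0.089$, we get

$$
\eta_j\ge0.08\,e^{-C\delta k}\qquad\text{for all }j\le\tau .
$$

By (10), $q(\mu)=\mu\sum_jH_{\tau-j}(\mu)$. The Cauchy–Schwarz inequality in (15) now gives

$$
w_0^\top\mathcal Xw_0\ge\frac{1-\mu}{\mu\sum_j\eta_j^{-1}}\ge\frac{\kappa}{13k}e^{-C\delta k}.
$$

• **Proof of (b).** Here $Y_{j+1}=Y_j-P_jY_j$, so the Pythagorean theorem in the Frobenius norm gives

$$
(1-\mu)\sum_j\eta_j\le\sum_j\operatorname{Tr}(ZC_j)=\sum_j\mathbb E\|P_jY_j\|_F^2\le\|Y_1\|_F^2=d .
$$

Also, $H_n(\mu)=(1-\mu)^n\le1$ and $q(\mu)\ge\mu\tau/(1+\mu\tau)=k/(\kappa+k)$. Substituting in (15), with $\mu d=1/\kappa$, proves the claim. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma C.1

We apply a Lyapunov function of the type used by Gower et al. (2018) to the transposed recursion. Let $\Phi(a,b)=\|a+\sigma b\|^2+\sigma\|a\|_{Z^{-1}}^2$. We claim that for all $j\geq1$ and $a,b\in\mathbb R^d$,

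$$
\mathbb E\|Y_j^\top a+M_{j-1}^\top b\|^2\le(1+\sigma)\,\Phi(a,b). \tag{16}
$$

For $j=1$, the left side is $\|(a+\sigma b)+\sigma a\|^2$. The claim then follows from the Cauchy–Schwarz inequality and $Z^{-1}\succeq I$.

For the inductive step, let $x=(1+\sigma)a+\sigma b$. By (9),

$$
Y_{j+1}^\top a+M_j^\top b=Y_j^\top(a-P_jx)+M_{j-1}^\top(a+b).
$$

The projection $P_j$ is independent of $(Y_j,M_{j-1})$, so we may apply (16) conditionally on $P_j$. Using (5) and $\sigma\nu=1$,

$$
\begin{aligned}
\mathbb E\,\Phi(a-Px,\,a+b)&=\mathbb E\|x-Px\|^2+\sigma\,\mathbb E\|a-Px\|_{Z^{-1}}^2\\
&\le\|x\|^2-x^\top Zx+\sigma\|a\|_{Z^{-1}}^2-2\sigma a^\top x+\sigma\nu\,x^\top Zx\\
&\le\|x-\sigma a\|^2+\sigma\|a\|_{Z^{-1}}^2=\Phi(a,b).
\end{aligned}
$$

This proves (16). Taking $b=0$ gives $\mathbb E[Y_jY_j^\top]\preceq(1+\sigma)(I+\sigma Z^{-1})$. Hence

$$
N_j\preceq(1+\sigma)\big(Z-Z^2+\sigma(\nu-1)Z\big)\preceq(1+\sigma)(2-\sigma)Z\preceq\tfrac94Z .\qquad∎
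$$

### D.2 Proof of Lemma C.2

Since $\theta=1$, we have $Te_2=Te_1+e_2$. Therefore

$$
H_n=G_n+\sigma\sum_{i=1}^nG_i. \tag{17}
$$

As $|G_i|\le1$, this gives $|H_n|\le1+\sigma n$.

• **Proof of (1) and (2).** Apply Lemma A.2 along the orbit of $\psi$, for which $\mathcal V(\psi)=1+\sigma/\lambda$. This gives (1).

At each step, $\lambda x'^2=\lambda(1-\lambda)^2(x+m)^2$ is at most $1-\lambda$ times the decrease of $\mathcal V$. Thus

$$
\lambda\sum_{n\ge0}H_n^2\le\lambda+(1-\lambda)(1+\sigma/\lambda)\le1+\sigma/\lambda .
$$

If $\lambda\tau\ge1$, the right side is at most $1+k$. If $\lambda\tau\le1$, part (1) gives $\lambda\sum_{n<\tau}H_n^2\le\lambda\tau+k\le1+k$. In both cases, $|H_n|\le1+k$ also gives $\lambda\sum_{n<\tau}H_n^2\le(1+k)s$. This proves (2).

• **Proof of (3).** Let $D_n=1-G_n\in[0,2]$ and $\bar D_n=\sum_{i=1}^nD_i$. By (17),

$$
H_n=1+\sigma n-D_n-\sigma\bar D_n,\qquad q=\frac{D_\tau+\sigma\bar D_\tau}{1+k}.
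$$

Since $D_1=\lambda<2$, we have $q<2$. For the lower bound on $q$, we consider two cases.

*Case $k\ge2$.* Summing (10) over $n\le\tau$ gives

$$
\bar D_\tau=\lambda\sum_{i=0}^{\tau-1}(\tau-i)\big(1+\sigma i-D_i-\sigma\bar D_i\big)\ge\frac{\lambda\tau^2(3+k)}6-\lambda\tau\Big(1+\frac k2\Big)\bar D_\tau .
$$

Rearranging yields $\tau/\bar D_\tau\le3+6/s$. Since $q\ge\frac k{1+k}\bar D_\tau/\tau\ge\frac23\bar D_\tau/\tau$, the claim follows.

*Case $k\le2$.* Write the second entry of $T^ne_1$ as $-\sigma\lambda U_n$. Then $U_0=0$, $U_1=1$, and $U_n$ obeys the Cayley–Hamilton recursion of $T$. We have

$$
\det T=1-\lambda,\qquad\operatorname{Tr}T=(1-\sigma)+(1+\sigma)(1-\lambda)\ge2\sqrt{(1-\sigma^2)(1-\lambda)} .
$$

If the eigenvalues of $T$ are real, they are nonnegative, and so $U_n\ge0$ for all $n$.

Otherwise, the eigenvalues are $\sqrt{1-\lambda}\,e^{\pm i\phi}$ with $0<\phi\le\arcsin\sigma\le\pi\sigma/2$. In this case, $U_n=(1-\lambda)^{(n-1)/2}\sin(n\phi)/\sin\phi$, which is nonnegative for $n\le\tau\le2/\sigma$.

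Either way, $G_{n+1}=(1-\lambda)(G_n-\sigma\lambda U_n)\le(1-\lambda)G_n$ for $n<\tau$. It follows that $G_\tau\le(1-\lambda)^\tau\le1/(1+\lambda\tau)$. Therefore

$$
\frac1q\le\frac{1+k}{D_\tau}\le(1+k)+\frac{(1+k)^2}s\le3+\frac9s\le\frac92\Big(1+\frac2s\Big).\qquad∎
$$

### D.3 Proof of Lemma C.3

Let $\chi=e^{2\pi i/d}$, and let $I_j$ be the coordinate drawn at step $j$. In the Fourier basis,

$$
(P_j)_{ab}=d^{-1}\sqrt{\lambda_a\lambda_b}\;\chi^{(b-a)I_j}.
$$

Expand row $0$ of each product $P_J$ in (4) as a sum over sequences of frequencies, read from left to right. Each sequence changes frequency at some set $U\subseteq J$ of $r$ steps, and the values it passes through form an $r$-path $a$. Its contribution lies in column $a_r$ and is a real multiple of

$$
\prod_{i=1}^r\chi^{(a_i-a_{i-1})I_{j_i}},
$$

where $j_1>\dots>j_r$ are the elements of $U$.

Distinct pairs $(U,a)$ give distinct characters of $\mathbb Z_d^\tau$, and $U=\emptyset$ gives the mean. Let $\hat A(U,a)$ be the total coefficient of the pair $(U,a)$. By Parseval's identity,

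$$
w_0^\top\operatorname{Cov}(A)\,w_0=\sum_{r=1}^\tau\ \sum_{r\text{-paths }a}\ \sum_{|U|=r}\hat A(U,a)^2. \tag{18}
$$

Let $n_i$ be the number of steps of $J\setminus U$ at which the sequence stays at $a_i$. Then

$$
\hat A(U,a)=\prod_{i=1}^r\sqrt{\lambda_{a_{i-1}}\lambda_{a_i}}\ \sum_{J\supseteq U}c_J\,d^{-|J|}\prod_{i=0}^r\lambda_{a_i}^{n_i}.
$$

Fix $J$, and let $U$ range over its subsets of size $r$. Then $(n_0,\dots,n_r)$ ranges once over all nonnegative integer vectors with sum $|J|-r$. The corresponding monomials add up to the divided difference of $x^{|J|}$ at $\lambda_{a_0},\dots,\lambda_{a_r}$. With $p(x)=q(x/d)$, we conclude that

$$
\sum_{|U|=r}\hat A(U,a)=\prod_{i=1}^r\sqrt{\lambda_{a_{i-1}}\lambda_{a_i}}\ \cdot\ p[\lambda_0,\lambda_{a_1},\dots,\lambda_{a_r}].
$$

Define $R(x)=\lambda_0\,p[\lambda_0,x]/p(\lambda_0)$. Since $p(0)=0$, we have $R(0)=1$. Moreover,

$$
p[\lambda_0,\lambda_{a_1},\dots,\lambda_{a_r}]=\frac{p(\lambda_0)}{\lambda_0}R[\lambda_{a_1},\dots,\lambda_{a_r}],
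$$

and both sides vanish for $r>\tau$.

There are $\binom\tau r\le\tau^r/r!$ sets $U$ of size $r$. Applying the Cauchy–Schwarz inequality to the innermost sum in (18) gives

$$
w_0^\top\operatorname{Cov}(A)\,w_0\ge\frac{p(\lambda_0)^2}{\lambda_0}\sum_{r\geq1}Q_r .
$$

Since $q(Z)w_0=p(\lambda_0)w_0$, dividing by $p(\lambda_0)^2$ completes the proof. ∎
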